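\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath, amsthm, amssymb, fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{Positive unit-sphere games without Perron--Frobenius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tang and Zhang proved that a two-player unit-sphere game with strictly positive payoff matrices and nonnegative strategies has a unique Nash equilibrium, and that Cournot adjustment approaches it exponentially fast. Their proof relies on the Perron--Frobenius theorem and on the convergence of power iteration. We give a short proof that uses neither, and quotes no contraction or fixed point theorem in their place. Its one idea is that the numbers $u_kv_l-v_ku_l$ sum to zero, so a constant can be subtracted from their weights in any weighted sum. Existence, uniqueness and convergence then come from a single inequality, with an explicit error bound that holds for every starting profile. We also prove the eigenvalue criterion for equilibria of two-player games with arbitrary real payoffs, correcting its statement for non-square matrices.
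\end{abstract}

\section{Introduction}

We start with a game, and with an obstacle to analyzing it.

\begin{example}
{\em A joint venture.} One firm divides a unit budget among $m$ devices, and another divides a unit budget among $n$ services. If device $i$ receives $p_i$ and service $j$ receives $r_j$, their bundle sells $\sqrt{p_ir_j}$ units. Each unit earns $A_{ij}>0$ for the first firm and $B_{ji}>0$ for the second. With $x_i=\sqrt{p_i}$ and $y_j=\sqrt{r_j}$, the firms choose unit vectors and earn $x^TAy$ and $y^TBx$. Every season, each firm responds optimally to the other's previous budget.
\end{example}

\begin{example}
{\em Responses that drift apart.} Let $A=\left(\begin{smallmatrix}100&1\\1&10\end{smallmatrix}\right)$. The directions $(0,1)$ and $(1,10)$ are less than $6^\circ$ apart. The first firm's best responses to them have directions $(1,10)$ and $(110,101)$, which are more than $40^\circ$ apart.
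\end{example}

The first example is a {\em positive unit-sphere game}, in the terminology of Tang and Zhang~\cite{TZ}. Their main result is that such a game has exactly one equilibrium, to which repeated best responses converge exponentially fast~\cite[Theorems 3.2, 3.4 and 4.1]{TZ}. The second example shows that the obvious proof fails, since best responses need not bring strategies closer in Euclidean distance. We show that they do shrink the $2\times2$ minors of a pair of strategies, in a relative sense, and that this takes one short computation. The whole proof is Lemma~\ref{lem:key} and Theorem~\ref{thm:main}.

\section{Unit-sphere games and best responses}

Inequalities between vectors or matrices are entrywise, and $\rho(M)$ is the largest modulus of an eigenvalue of $M$.

\begin{definition}[\cite{TZ}]
A two-player {\em unit-sphere game (USG)} consists of a real $m\times n$ matrix $A$ and a real $n\times m$ matrix $B$. The players choose $x\in\mathbb{R}^m$ and $y\in\mathbb{R}^n$ with $\|x\|_2=\|y\|_2=1$, and receive $x^TAy$ and $y^TBx$ respectively. In a {\em positive} USG {\em (PUSG)} we have $A,B>0$, and only strategies $x,y\ge0$ are allowed.
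\end{definition}

By Cauchy--Schwarz, the only unit vector that maximizes $x^Tw$ for $w\ne0$ is $w/\|w\|_2$. For $w=0$, every unit vector does. Hence a profile $(x,y)$ is a Nash equilibrium (NE) exactly when
\begin{equation}\label{eq:ne}
Ay=\alpha x\quad\text{and}\quad Bx=\beta y\qquad\text{for some }\alpha,\beta\ge0,
\end{equation}
and the utilities are then $\alpha$ and $\beta$. The same criterion holds in a PUSG. There $Ay>0$ and $Bx>0$, so the unrestricted best responses are allowed strategies.

The results of~\cite{TZ} on PUSGs are obtained by applying Perron's theorem~\cite{Perron} and the convergence theorem for power iteration to $AB$ and $BA$. Those two theorems carry the difficulty, so a new proof should be compared with their proofs, many of which are surveyed in~\cite{MacCluer}. Two classical methods deliver the eigenvector and the convergence together.

The first is Birkhoff's contraction theorem for Hilbert's projective metric~\cite{Birkhoff}. It has elementary proofs~\cite{EN,CF,Krit}. The recent one by Kritchevski~\cite{Krit} reduces to dimension two and maximizes a rational function, and Cao and Wang~\cite{CW} express the contraction ratio through derivatives in logarithmic coordinates. The work closest to ours is that of Hennion~\cite[Section 10]{Hennion}, summarized in~\cite[Proposition II.1]{HH}. He uses a bounded variant of Hilbert's metric, which can be written in terms of $2\times2$ minors, is contracted by positive matrices, and controls the distance in norm.

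The second method converts a product of positive matrices into a product of stochastic matrices, as in~\cite{CN}, and bounds the new entries from below. One can then use the argument of Markov and Doeblin (see~\cite{Seneta}): a difference of probability vectors sums to zero, so a constant can be removed from the transition probabilities.

We borrow the use of minors from the first method and the subtraction from the second. Our contribution is to apply the subtraction directly to the minors, which sum to zero however the vectors are normalized. The conversion to stochastic matrices and the lower bounds on their entries then become unnecessary. So do the reduction to dimension two, the optimization, and the verification that some new distance is a complete metric. The contraction phenomenon is classical, and we claim only this shorter derivation.

\section{Equilibria of general USGs}

We first treat the existence criterion~\cite[Theorem 3.1]{TZ}, which is not needed in the next section. It is stated there as the existence of a nonnegative eigenvalue of ``$AB$ (or $BA$)''. When $m\ne n$, the choice of product matters. For $A=(1,0)^T$ and $B=(-1,0)$, the matrix $AB$ has eigenvalue $0$, but~\eqref{eq:ne} requires both $x=(y,0)^T$ and $y=-x_1$, so there is no NE. The correct statement uses the smaller product.

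\begin{theorem}
Number the players of a USG so that $m\le n$. The game has an NE if and only if $AB$ has a real eigenvalue $\lambda\ge0$.
\end{theorem}

\begin{proof}
If~\eqref{eq:ne} holds, then $ABx=\alpha\beta x$. Conversely, let $ABx=\lambda x$ with $\lambda\ge0$ and $x$ a real unit vector. If $Bx\ne0$, then $y=Bx/\|Bx\|_2$ satisfies~\eqref{eq:ne}. If $Bx=0$, regard $Ay=\alpha x$ as $m$ homogeneous equations in the $n+1>m$ unknowns $(y,\alpha)$. There is a nonzero solution, and it has $y\ne0$ because $x\neq0$. Scale it so that $\|y\|_2=1$ and $\alpha\ge0$. Then~\eqref{eq:ne} holds with $\beta=0$.
\end{proof}

Only the case $Bx=0$ departs from~\cite{TZ}, where it is handled with $\det A$ and so needs $m=n$.

\section{Solving PUSGs by aligning strategies}

\subsection{The adjustment process}

Fix a PUSG.\footnote{Strict positivity is assumed in the theorems of~\cite{TZ}, although its abstract says non-negative. It cannot simply be dropped: if $A=B$ is the $2\times2$ identity, every profile $(x,x)$ is an NE.} One round of {\em Cournot adjustment} replaces the profile $z=(x,y)$ by
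$$
F(z)=\left(\frac{Ay}{\|Ay\|_2},\ \frac{Bx}{\|Bx\|_2}\right).
$$
The profiles form a closed subset of $\mathbb{R}^{m+n}$, which $F$ maps continuously into itself. By~\eqref{eq:ne}, the NEs are the fixed points of $F$. Put
$$
c=\min\left\{\frac{\min_{i,j}A_{ij}}{\max_{i,j}A_{ij}},\ \frac{\min_{i,j}B_{ji}}{\max_{i,j}B_{ji}}\right\},
\qquad q=1-c^2\in[0,1).
$$

\subsection{Existence, uniqueness and convergence}

\begin{definition}
Let $0\le\epsilon\le1$. Two vectors $u,v\ge0$ of the same dimension are {\em $\epsilon$-aligned} if
$$
u_kv_l-v_ku_l\le\epsilon\,u_kv_l\qquad\text{for all }k,l.
$$
\end{definition}

Any two such vectors are $1$-aligned. The condition is unaffected by positive rescaling of $u$ or $v$, and exchanging $k$ with $l$ shows that it is symmetric in $u$ and $v$. The theorem needs just one lemma.

\begin{lemma}\label{lem:key}
Let $u,v$ be $\epsilon$-aligned.
\begin{itemize}
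\item[(a)] If $M$ is $A$ or $B$ and has as many columns as $u$ has entries, then $Mu,Mv$ are $q\epsilon$-aligned.
\item[(b)] If $\|u\|_2=\|v\|_2=1$, then $\|u-v\|_\infty\le\epsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $a$ be the smallest entry of $M$. All entries lie in $[a,a/c]$, so
$0\le M_{ik}M_{jl}-a^2\le q\,M_{ik}M_{jl}$. Since $\sum_{k,l}(u_kv_l-v_ku_l)=0$,
\begin{align*}
(Mu)_i(Mv)_j-(Mv)_i(Mu)_j
&=\sum_{k,l}\left(M_{ik}M_{jl}-a^2\right)(u_kv_l-v_ku_l)\\
&\le\sum_{k,l}q\,M_{ik}M_{jl}\cdot\epsilon\,u_kv_l
\ =\ q\epsilon\,(Mu)_i(Mv)_j.
\end{align*}

(b) For each $k$, the hypothesis says that $0\le(1-\epsilon)u_k\,v\le v_k\,u$ as vectors. Taking norms gives $(1-\epsilon)u_k\le v_k$, so $u_k-v_k\le\epsilon u_k\le\epsilon$. By symmetry, $v_k-u_k\le\epsilon$.
\end{proof}

\begin{theorem}\label{thm:main}
Every two-player PUSG has exactly one NE $z^*$. From any profile $z$, Cournot adjustment satisfies
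$$
\|F^t(z)-z^*\|_\infty\le q^t\qquad\text{for all }t\ge1.
$$
\end{theorem}

\begin{proof}
Start the process from two profiles $z$ and $z'$. Each player's two strategies are initially $1$-aligned. By Lemma~\ref{lem:key}(a) and induction, they are $q^t$-aligned after $t$ rounds. By Lemma~\ref{lem:key}(b),
\begin{equation}\label{eq:forget}
\|F^t(z)-F^t(z')\|_\infty\le q^t.
\end{equation}
Taking $z'=F^s(z)$ for all $s\ge 0$ shows that $F^t(z)$ is a Cauchy sequence. Its limit $z^*$ is a fixed point of $F$ by continuity, hence an NE. Taking $z'=z^*$ in~\eqref{eq:forget} gives the stated bound for every $z$. If $z$ is itself an NE, that bound reads $\|z-z^*\|_\infty\le q^t$ for all $t$, so $z=z^*$.
\end{proof}

The error in any $L_p$-norm, $p\ge1$, is therefore at most $(m+n)^{1/p}q^t$. Since $q\le e^{-c^2}$, every coordinate is within $\eta\in(0,1)$ of its equilibrium value after $\lceil c^{-2}\ln(1/\eta)\rceil$ rounds. In~\cite[Theorem 4.1]{TZ} the starting strategies are strictly positive and the constants are unspecified.

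To relate Lemma~\ref{lem:key} to earlier work, let $u,v>0$ and $\theta=\min_{k,l}v_ku_l/(u_kv_l)$. Hilbert's distance is $-\ln\theta$, Hennion's is $(1-\theta)/(1+\theta)$, and the least admissible $\epsilon$ is $1-\theta$. Thus part (a) is a weak form of the known contraction inequalities. Birkhoff's theorem gives the better rate $(1-c)/(1+c)$. We give up that constant, which the theorem of~\cite{TZ} does not require, in exchange for the short proof.

\subsection{The form of the equilibrium}

Tang and Zhang also describe the NE by eigenvectors, and treat commuting payoff matrices~\cite[Theorems 3.2 and 3.3]{TZ}. Both statements follow from Theorem~\ref{thm:main} and a standard comparison, which we include for completeness.

\begin{corollary}
Let $(x^*,y^*)$ be the NE of a two-player PUSG. Its utilities are $\alpha=\|Ay^*\|_2$ and $\beta=\|Bx^*\|_2$, and the following hold.
\begin{itemize}
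\item[(a)] The vectors $x^*=Ay^*/\alpha$ and $y^*=Bx^*/\beta$ are strictly positive. They are the only nonnegative unit eigenvectors of $AB$ and $BA$ respectively.
\item[(b)] Their common eigenvalue is $\alpha\beta=\rho(AB)=\rho(BA)$.
\item[(c)] If $m=n$ and $AB=BA$, then $x^*=y^*$ and $(\alpha,\beta)=(\rho(A),\rho(B))$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) By~\eqref{eq:ne}, the utilities are as stated, $x^*,y^*>0$, $ABx^*=\alpha\beta x^*$ and $BAy^*=\alpha\beta y^*$. Let $x\ge0$ be any unit eigenvector of $AB$. Its eigenvalue is positive because $ABx>0$. So $(x,Bx/\|Bx\|_2)$ satisfies~\eqref{eq:ne}, and $x=x^*$ by uniqueness. The argument for $BA$ is symmetric.

(b) We check that $Mv=\lambda v$ with $M>0$ and $v>0$ implies $\lambda=\rho(M)$. Let $Mw=\mu w$ with $w\ne0$ complex. Scale $w$ so that $|w_j|\le v_j$ for all $j$, with equality at some index $i$. Then
$$
|\mu|\,v_i=|(Mw)_i|\le(Mv)_i=\lambda v_i,
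$$
so $|\mu|\le\lambda$. Now apply this to $(AB,x^*)$ and $(BA,y^*)$.

(c) By (a), $x^*=y^*$. Hence $Ax^*=\alpha x^*$ and $Bx^*=\beta x^*$, and the fact proved in (b) identifies $\alpha$ and $\beta$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Birkhoff} G. Birkhoff. Extensions of Jentzsch's theorem. {\em Trans. Amer. Math. Soc.}, 85:219--227, 1957.

\bibitem{CW} Z. Cao and S. Wang. Hilbert elasticity. arXiv:2612.40982, 2026.

\bibitem{CF} S. N. Cohen and E. Fausti. Hyperbolic contractivity and the Hilbert metric on probability measures. arXiv:2309.02413, 2023.

\bibitem{CN} H. Cohn and O. Nerman. On products of nonnegative matrices. {\em Ann. Probab.}, 18(4):1806--1815, 1990.

\bibitem{EN} S. P. Eveson and R. D. Nussbaum. An elementary proof of the Birkhoff--Hopf theorem. {\em Math. Proc. Cambridge Philos. Soc.}, 117:31--55, 1995.

\bibitem{Hennion} H. Hennion. Limit theorems for products of positive random matrices. {\em Ann. Probab.}, 25(4):1545--1587, 1997.

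\bibitem{HH} H. Hennion and L. Herv\'e. Stable laws and products of positive random matrices. arXiv:0801.3780, 2008.

\bibitem{Krit} E. Kritchevski. Alignment in products of positive matrices and Birkhoff's contraction formula: an elementary direct derivation. arXiv:2512.10872, 2025, revised 2026.

\bibitem{MacCluer} C. R. MacCluer. The many proofs and applications of Perron's theorem. {\em SIAM Review}, 42(3):487--498, 2000.

\bibitem{Perron} O. Perron. Zur Theorie der Matrices. {\em Math. Ann.}, 64:248--263, 1907.

\bibitem{Seneta} E. Seneta. {\em Non-negative Matrices and Markov Chains}. Second edition, Springer, 1981.

\bibitem{TZ} P. Tang and H. Zhang. Unit-sphere games. arXiv:1509.05480, 2015.

\end{thebibliography}

\end{document}
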